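\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ATCG}{\textit{ATCG}}

\begin{document}

\title{A Short Proof of the Curvature-Aware Guarantee for
Threshold-Driven Continuous Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Thresholded Continuous Greedy (\ATCG), due to Rostami and Kia,
maximizes a monotone submodular function under a partition matroid
while restricting each agent to an active subset of its candidates.
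Their main theorem gives the approximation factor
$1-e^{-\max\{\tau,1-c\}}$, where $\tau$ is the threshold and $c$ is the
total curvature. We give a self-contained proof that evaluates one
elementary inequality at two points. At the current state it gives the
threshold term, by the classical continuous greedy argument. At the
origin it gives the curvature term, and this is where the proof is
simpler: the objective grows at least at a constant rate, so no
Gr\"onwall argument is needed. The resulting factor,
$\max\{1-e^{-\tau},1-c\}$, is never smaller than the original one. Two
examples show that it is best possible when $\tau\le 1-c$ and when
$c=1$.
\end{abstract}

\section{Introduction}

Many selection tasks in sensing and learning ask a team of agents to
pick a few items whose joint value has diminishing returns. They take
the form
\begin{equation}\label{eq:problem}
\max_{\cS\in\mathcal{I}} f(\cS),
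\end{equation}
with $f:2^{\cP}\to\mathbb{R}_+$ monotone and submodular and
$(\cP,\mathcal{I})$ a matroid.

\emph{Sequential Greedy} secures half of the optimal value~\cite{FNW}.
\emph{Continuous Greedy (CG)}~\cite{CCPV} raises the fraction to
$1-1/e$ by ascending the \emph{multilinear extension}
\begin{equation}\label{eq:F}
F(\z)=\mathbb{E}[f(\cR(\z))],\qquad \z\in[0,1]^{\cP},
\end{equation}
where the events $j\in\cR(\z)$ are independent and have probabilities
$z_j$. In a networked implementation, the data of every element with a
positive coordinate must be shared. To limit this traffic, Rostami and
Kia~\cite{RK} introduced \ATCG, in which an agent takes on a new element
only when its current ones offer less than a fraction $\tau$ of its best
gradient entry. They proved the factor $1-e^{-\tau}$ and, as their main
result, its refinement $1-e^{-\max\{\tau,1-c\}}$ for total curvature
$c$.

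Their proof compares the \ATCG\ direction with the unrestricted CG
direction, quotes a first-order inequality for $F$ from~\cite{CCPV}, and
applies Gr\"onwall's inequality. It then uses gradient bounds
from~\cite{Von} to turn curvature into a second threshold, $1-c$, and
repeats the analysis with the larger of the two thresholds.

\emph{Statement of contribution}: We show that turning curvature into a
threshold is unnecessary. Curvature compares the current gradient with
the gradient at the origin, and the gradient at the origin already
bounds the optimum. The curvature term therefore follows by integrating
a constant, and it improves from $1-e^{-(1-c)}$ to $1-c$. We obtain
every assertion of Theorems~III.1 and~III.2 of~\cite{RK}, at all times
and for general budgets, without using any quoted result. The
simplification is confined to the curvature term. For the threshold
term we have not found a simpler mechanism than the classical one, and
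we give that argument in an elementary form assembled from the sources
below.

\emph{Related work}: The differential inequality for CG is due to
Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV}. Bian et
al.~\cite{Bian} obtained the factor $1-e^{-\alpha}$ for an
$\alpha$-approximate linear oracle, using concavity along nonnegative
directions. Du~\cite{Du} presents the CG analysis through the
exponentially weighted gap that we also use, and Chakrabarty and
Cote~\cite{CC} present it as dual fitting. Our
inequality~\eqref{eq:gap} is known. It is the marginal-gain inequality
of Nemhauser, Wolsey and Fisher~\cite{NWF} averaged over two independent
random sets, as in Torrico et al.~\cite[Sec.~2.3.1]{Tor}. That any
distribution on sets, including the point mass at the empty set, gives
such a bound on the optimum is explained in~\cite[Sec.~2]{CC}. The
Poisson process of~\cite{GKSS} is another simple route to $1-1/e$, but
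it is a different algorithm.

Total curvature was introduced by Conforti and
Cornu\'ejols~\cite{ConCor}, and Vondr\'ak~\cite{Von} proved the factor
$(1-e^{-c})/c$ for unrestricted CG. Our treatment of curvature is the
analogue, along a trajectory, of the familiar comparison of $f(\cS)$
with $\sum_{j\in\cS}f(\{j\})$; see~\cite[Lemma~2.1]{IJB}. What we add is
the observation that this comparison can replace the second Gr\"onwall
argument of~\cite{RK}.

\section{Problem Definition}

The finite ground set $\cP$ is split into nonempty parts
$\cP_1,\dots,\cP_N$, one per agent. For $j\in\cP$ and
$\cR\subseteq\cP$, write
\[
\Delta_j(\cR)=f(\cR\cup\{j\})-f(\cR\setminus\{j\}).
\]
As in~\cite{RK}, $f$ is \emph{normal} ($f(\emptyset)=0$),
\emph{monotone} ($\Delta_j\ge0$) and \emph{submodular} ($\Delta_j(\cR)$
does not increase as $\cR$ grows). Agent $i$ may select at most
$\kappa_i$ elements of $\cP_i$, which gives the polytope
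\[
\cM=\Big\{\z\in[0,1]^{\cP}\;\Big|\;
\sum_{j\in\cP_i}z_j\le\kappa_i\ \text{ for all }i\Big\}.
\]
We take $\kappa_i=1$ until Appendix~B. Let $\x^\star$ maximize $F$ over
$\cM$, and put $F^\star=F(\x^\star)$.

The polynomial $F$ is affine in each coordinate, so its $j$th partial
derivative is the difference of its values at $z_j=1$ and $z_j=0$:
\begin{equation}\label{eq:grad}
g_j(\z):=[\nabla F(\z)]_j=\mathbb{E}[\Delta_j(\cR(\z))]\ge0 .
\end{equation}
In particular, $g_j(\zero)=f(\{j\})$.

\section{Algorithm and Theoretical Guarantees}

We recall \ATCG\ from~\cite{RK}. The state $\x(t)$ starts at $\zero$,
and agent $i$ holds a nonempty \emph{active set}
$\cA_i(t)\subseteq\cP_i$.

\paragraph{Progress ratio}
Denote the best gradient entries in the whole part and in the active set
by
\[
m_i(\z)=\max_{j\in\cP_i}g_j(\z),\qquad
a_i(t)=\max_{j\in\cA_i(t)}g_j(\x(t)).
\]
The agent begins by activating an element that attains $m_i(\zero)$. It
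activates its best inactive element whenever the ratio
$a_i(t)/m_i(\x(t))$ would drop below $\tau$.

\paragraph{Ascent direction and update}
In each part, the direction $\mathbf{v}(t)$ places unit mass on an
active element that attains $a_i(t)$, and is zero elsewhere. We also
allow this mass to be split among tied elements.

\subsection{Performance Guarantee of \ATCG}

\begin{assump}[Idealized flow]\label{as:flow}
Gradients are exact, and $\x:[0,1]\to\cM$ is absolutely continuous with
$\x(0)=\zero$ and $\dot\x(t)=\mathbf{v}(t)$ for almost every $t$.
\hfill$\square$
\end{assump}

This is the continuous-time setting of~\cite{RK}, phrased so that the
direction may switch.

\begin{thm}[Threshold guarantee]\label{thm:tau}
Let Assumption~\ref{as:flow} hold, let $\tau\in(0,1]$, and suppose that
\begin{equation}\label{eq:cover}
a_i(t)\ge\tau\,m_i(\x(t))\qquad\text{for all $i$ and $t\in[0,1]$}.
\end{equation}
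Then $F(\x(t))\ge(1-e^{-\tau t})F^\star$ for all $t\in[0,1]$.
\end{thm}

This is Theorem~III.1 of~\cite{RK}. Appendix~A contains the proof.

The \emph{total curvature} of $f$ is the least $c\in[0,1]$ such that
\begin{equation}\label{eq:curv}
\Delta_j(\cR)\ge(1-c)f(\{j\})\qquad\text{for all $j$ and $\cR$}.
\end{equation}
Thus the first element that an agent activates keeps a fraction $1-c$ of
its initial gradient entry, whatever the agents do afterwards. This puts
a floor under the rate of ascent, and the floor does not depend on time.

\begin{thm}[Curvature-aware guarantee]\label{thm:curv}
In the setting of Theorem~\ref{thm:tau}, let $c$ be the total curvature
of $f$. Suppose that for each $i$ some
$j_i^\circ\in\arg\max_{j\in\cP_i}f(\{j\})$ lies in $\cA_i(t)$ at all
times. Then, for all $i$ and $t\in[0,1]$,
\begin{equation}\label{eq:curvcover}
a_i(t)\ge(1-c)\,m_i(\x(t)),
\end{equation}
and
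\begin{align}
F(\x(t))&\ge\max\{1-e^{-\tau t},\,(1-c)t\}\,F^\star\label{eq:new}\\
&\ge\bigl(1-e^{-\max\{\tau,1-c\}t}\bigr)F^\star.\label{eq:old}
\end{align}
\end{thm}

Theorem~III.2 of~\cite{RK} consists of~\eqref{eq:curvcover}
and~\eqref{eq:old}. This proof, too, is in Appendix~A.

\begin{rem}[Comparison with the original proof]
Write $u(t)=F(\x(t))$. Curvature gives
$a_i(t)\ge(1-c)\,m_i(\zero)$ directly. The proof in~\cite{RK} weakens
this to~\eqref{eq:curvcover}, and must then solve
$\dot u\ge(1-c)(F^\star-u)$. Without the weakening one has
$\dot u\ge(1-c)F^\star$, whose right side does not involve $u$. For this
term, submodularity is needed only in the form
$f(\cS)\le\sum_{j\in\cS}f(\{j\})$. We prove~\eqref{eq:curvcover} because
it belongs to the original statement, but we never use it.
\hfill$\square$
\end{rem}

\begin{rem}[Special cases]
Take $t=1$. For $c=0$, \eqref{eq:new} shows that \ATCG\ is optimal,
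whereas \eqref{eq:old} gives $1-1/e$. For $c<1/e$, the factor
in~\eqref{eq:new} exceeds $1-1/e$ at every threshold.\hfill$\square$
\end{rem}

\section{Worst-Case Evaluation}

Two examples show that the short argument loses nothing when
$\tau\le1-c$ or $c=1$. The proofs of the theorems do not depend on them.
Let $N\ge2$ and $\cP_i=\{p_i,q_i\}$. For a set $\cS$, let $k$ and $\ell$
count its elements of type $p$ and of type $q$. In both examples every
singleton has value $1$, so each agent may start with $p_i$, and
$F^\star\ge f(\{q_1,\dots,q_N\})=N$. We check that
$g_{p_i}\ge\tau g_{q_i}$ along the path $x_{p_i}(t)=t$, $x_{q_i}(t)=0$.
Then no $q_i$ is ever activated, and this path is an \ATCG\ trajectory
satisfying the hypotheses of both theorems.

\subsection{Low Curvature}

For $\tau\le1-c$, take
\[
f(\cS)=\ell+(1-c)k+c\min\{k,1\},
\]
which adds a modular term to the function in~\cite[Lemma~3.2]{IJB}. It
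is monotone and submodular with curvature $c$. Along the path,
$g_{q_i}=1$ and $g_{p_i}\ge1-c\ge\tau$. Moreover,
\[
F(\x(t))/F^\star\le(1-c)t+1/N,
\]
and the right side tends to the factor in~\eqref{eq:new} as
$N\to\infty$.

\subsection{Full Curvature}

For $\tau\in(0,1]$, take
\[
f(\cS)=N-(N-\ell)(1-\tau/N)^k+(1-\tau)\min\{k,1\}.
\]
Suppose that there are $N$ targets, that $q_i$ covers target $i$, and
that each $p_i$ covers each target independently with probability
$\tau/N$. The first two terms are then the expected number of covered
targets, so $f$ is monotone and submodular. Since $\Delta_{p_1}(\cP)=0$,
its curvature is $1$. With $b=1-\tau t/N$, along the path we have
$g_{q_i}=b^N$ and $g_{p_i}\ge\tau b^{N-1}\ge\tau g_{q_i}$. Moreover,
\[
F(\x(t))/F^\star\le1-b^N+1/N,
\]
and the right side tends to $1-e^{-\tau t}$.

\section{Conclusion}

Both terms in the guarantee for \ATCG\ come from one bound on the
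optimality gap. The threshold uses it at the current state, and
curvature uses it at the origin. Keeping the two points apart removes
the Gr\"onwall argument from the curvature analysis and gives the sharp
factor $1-c$ for $\tau\le1-c$. We do not claim sharpness for
$1-\tau<c<1$; at $\tau=1$, the factor $(1-e^{-c})/c$ of~\cite{Von} is
larger than ours in that range.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A. Proofs of the Guarantees}

The function $u(t)=F(\x(t))$ is absolutely continuous, $u(0)=0$, and the
chain rule gives $\dot u(t)=\sum_i a_i(t)$ almost everywhere.

Fix any $\z\in[0,1]^{\cP}$, and draw $\cR=\cR(\z)$ and
$\cY=\cR(\x^\star)$ independently. Insert the elements of
$\cY\setminus\cR$ into $\cR$ one at a time. By submodularity, inserting
$j$ gains at most $\Delta_j(\cR)$. With monotonicity, this gives
$f(\cY)\le f(\cY\cup\cR)\le f(\cR)+\sum_{j\in\cY}\Delta_j(\cR)$. Take
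expectations, using independence and~\eqref{eq:grad}, and then use
$\x^\star\in\cM$:
\begin{equation}\label{eq:gap}
F^\star-F(\z)\le\sum_{j\in\cP}x_j^\star\,g_j(\z)\le\sum_{i=1}^N m_i(\z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tau}]
Sum~\eqref{eq:cover} over $i$ and apply~\eqref{eq:gap} at $\z=\x(t)$ to
get $\dot u\ge\tau(F^\star-u)$. Hence $e^{\tau t}(F^\star-u(t))$ has a
nonpositive derivative almost everywhere, and never exceeds its initial
value $F^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Since $j_i^\circ$ is active and $f(\{j_i^\circ\})=m_i(\zero)$,
averaging~\eqref{eq:curv} over $\cR(\x(t))$ gives
\begin{equation}\label{eq:floor}
a_i(t)\ge g_{j_i^\circ}(\x(t))\ge(1-c)\,m_i(\zero).
\end{equation}
Sum over $i$ and apply~\eqref{eq:gap} at $\z=\zero$ to get
$\dot u\ge(1-c)F^\star$, so that $u(t)\ge(1-c)tF^\star$. With
Theorem~\ref{thm:tau} this is~\eqref{eq:new}, and~\eqref{eq:old} follows
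from $s\ge1-e^{-s}$. Finally, submodularity gives
$\Delta_j(\cR)\le f(\{j\})$, so $m_i(\x(t))\le m_i(\zero)$ and
\eqref{eq:floor} implies~\eqref{eq:curvcover}.
\end{proof}

\section*{Appendix B. General Partition Budgets}

Let $1\le\kappa_i\le|\cP_i|$ be integers. In part $i$, the direction
$\mathbf{v}(t)$ now places unit mass on each of the $\kappa_i$ active
elements with the largest gradient entries, or on all active elements if
there are fewer. Let $a_i(t)$ be the sum of those entries, and let
$m_i(\z)$ be the sum of the $\kappa_i$ largest $g_j(\z)$ with
$j\in\cP_i$. Then~\eqref{eq:cover} is the generalized progress condition
of~\cite[Appendix~B]{RK}.

\emph{Threshold term}: We still have $\dot u=\sum_i a_i$. The last step
of~\eqref{eq:gap} also holds, because the weights $x_j^\star$,
$j\in\cP_i$, lie in $[0,1]$ and sum to at most $\kappa_i$. The proof of
Theorem~\ref{thm:tau} is therefore unchanged.

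\emph{Curvature term}: The hypothesis becomes
$\mathcal{J}_i^\circ\subseteq\cA_i(t)$, where $\mathcal{J}_i^\circ$
consists of $\kappa_i$ elements of $\cP_i$ with the largest singleton
values. Replace the middle term of~\eqref{eq:floor} by
$\sum_{j\in\mathcal{J}_i^\circ}g_j(\x(t))$. The rest of the proof is
unchanged, so \eqref{eq:curvcover}--\eqref{eq:old} hold for all budgets.

Keeping only one best singleton active would not suffice. Take $N=1$,
$\kappa_1=|\cP|=2$, $f(\cS)=|\cS|$ and $\tau=1/2$, with one active
element. Then~\eqref{eq:cover} holds and $c=0$, yet
$F(\x(1))=F^\star/2<(1-1/e)F^\star$.

\end{document}
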